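# A short proof of the generalized Fermat rule in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea and Strugariu stated a Fermat rule for $\ell$-weak minima of set-valued maps with values in the real line, assuming that the value at the minimum point is bounded below. We prove this rule by applying the definition of minimality once. The excess that defines the Fréchet subdifferential then vanishes identically, so the proof needs no minimal element, scalarizing function or estimate. Boundedness is not required, and local minimality suffices. We also give short proofs of the related primal and dual optimality conditions, under hypotheses stated with each result.

**Keywords** Set optimization · Fermat rule · Subdifferentials of set-valued maps · Excess · Optimality conditions

**Mathematics Subject Classification** 54C60 · 46G05 · 90C46

## 1 Introduction

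In set optimization the values of the objective map are compared as whole sets, and optimality conditions call for derivatives that respect this comparison. We refer to [9] for the general theory and to [1, 6, 8] for several approaches to such conditions. In [5], continuing [2], Durea and Strugariu built directional derivatives and subdifferentials from the excess between values of the map. Their paper labels no statement as a theorem. We take as its main result the generalized Fermat rule announced in its introduction [5, Proposition 5.6]: if $\overline x$ is an $\ell$-weak minimum for $F:X\rightrightarrows\mathbb R$ and $F(\overline x)$ is bounded below, then
$$0\in\widehat\partial F(\overline x)\subset\partial_-F(\overline x).$$

The proof in [5] asserts that $F(\overline x)$ has a weakly minimal point, uses this to reformulate minimality as a non-inclusion, selects a point of $F(\overline x)$ for each $x$, and checks an $\varepsilon$-inclusion. The first step fails when the infimum of $F(\overline x)$ is not attained. The closest later work we know is that of Durea and Florea [4, Sect. 3]. They observe that, for closed values bounded below, $\widehat\partial F$ is the Fréchet subdifferential of the function $\min F$, which reduces that case to the classical rule. Our proof uses none of these steps and covers arbitrary nonempty values. It rests on one remark: a real number outside $F(\overline x)+[0,+\infty)$ is smaller than every element of $F(\overline x)$.

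The paper is arranged as follows. Section 2 fixes the notation, and Sect. 3 writes the derivatives of [5] as limits of two scalar quotients. Section 4 treats primal conditions for vector values: necessary ones when the ordering cone $K$ is solid and $F(\overline x)+K$ is not the whole space, and a sufficient one when $X$ is finite dimensional. Section 5 contains the Fermat rule (Theorem 5.3), whose proof is independent of Sect. 4, and some related results. Section 6 concludes. No result from the literature is used in the proofs.

## 2 Preliminary notions

Let $X,Y,Z$ be real normed spaces, and let $\mathcal L(X,Y)$ be the space of bounded linear operators. We write $B(y,r)$ for an open ball and $e(A,C)=\sup_{a\in A}d(a,C)$ for the excess, with $e(\emptyset,C)=0$ and $e(A,\emptyset)=+\infty$ for $A\ne\emptyset$. From the definition, for $r>0$,
$$e(A,C)<r\ \Rightarrow\ A\subset C+B(0,r)\ \Rightarrow\ e(A,C)\le r,\tag{2.1}$$
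$$e(A,C+y)\le e(A,C+z)+\|y-z\|.\tag{2.2}$$

The space $Y$ is ordered by a closed convex pointed proper cone $K$, with dual cone $K^+$. The cone is called solid if $\operatorname{int}K\ne\emptyset$. On $\mathbb R$ we take $K=[0,+\infty)$. Throughout, $F:X\rightrightarrows Y$ has nonempty values, $\overline x\in M\subset X$, and
$$E(x)=\operatorname{Epi}F(x)=F(x)+K.$$

**Definition 2.1** Let $K$ be solid. The point $\overline x$ is an *$\ell$-weak minimum* for $F$ on $M$ if
$$x\in M,\ F(\overline x)\subset F(x)+\operatorname{int}K\ \Rightarrow\ F(x)\subset F(\overline x)+\operatorname{int}K.$$
Replacing $\operatorname{int}K$ by $K$, which then need not be solid, defines an *$\ell$-minimum*. The local notions use $M\cap U$ for some neighborhood $U$ of $\overline x$. When $M$ is not mentioned, $M=X$.

**Remark 2.2** Since $\operatorname{int}K\subset K$, a minimum of either kind satisfies
$$x\in M,\ F(\overline x)\subset F(x)+\operatorname{int}K\ \Rightarrow\ F(x)\subset E(\overline x).\tag{2.3}$$

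The Bouligand cone $T_B(M,\overline x)$ consists of the vectors $u$ such that $\overline x+t_nu_n\in M$ for some $t_n\downarrow0$ and $u_n\to u$.

**Remark 2.3** If $X$ is finite dimensional, its unit sphere is compact. Hence every sequence in $M\setminus\{\overline x\}$ converging to $\overline x$ has a subsequence $\overline x+t_nu_n$ with $t_n\downarrow0$, $\|u_n\|=1$ and $u_n\to u\in T_B(M,\overline x)\setminus\{0\}$.

## 3 Directional derivatives for set-valued mappings

For $H:X\rightrightarrows Y$, $t>0$, $w\in X$ and $v\in Y$, put
$$p_H(t,w,v)=\frac{e\big(H(\overline x)+tv,\,H(\overline x+tw)\big)}{t},\qquad q_H(t,w,v)=\frac{e\big(H(\overline x+tw),\,H(\overline x)+tv\big)}{t}.$$

**Definition 3.1** With limits taken as $t\downarrow0$ and $w\to u$, let
$$\begin{aligned}
D^+H(\overline x)(u)&=\{v\mid \lim p_H(t,w,v)=0\},\\
D^-H(\overline x)(u)&=\{v\mid \liminf p_H(t,w,v)=0\},\\
D_-H(\overline x)(u)&=\{v\mid \lim q_H(t,w,v)=0\}.
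\end{aligned}$$

**Remark 3.2** By (2.1), these are the derivatives of [5]. The displayed definition of $D_-$ there asks for an inclusion at every index of a sequence, but it is used for all large indices, as in the proof of [5, Proposition 5.5]. We follow this usage.

**Example 3.3** Let $f:X\to Y$ and $\Delta=(f(\overline x+tw)-f(\overline x))/t$. Since $K+K=K$, one has $e(a+K,b+K)=d(a-b,K)$, and so
$$p_{\operatorname{Epi}f}=d(v-\Delta,K),\qquad q_{\operatorname{Epi}f}=d(\Delta-v,K).$$
For $Y=\mathbb R$, the sets $D^-\operatorname{Epi}f(\overline x)(u)$ and $D^+\operatorname{Epi}f(\overline x)(u)$ therefore consist of the reals $v\ge\liminf\Delta$ and $v\ge\limsup\Delta$, as in [5, Proposition 3.5]. For any $Y$, if $f$ is Fréchet differentiable at $\overline x$, then $\Delta\to\nabla f(\overline x)(u)$, and hence
$$D_-\operatorname{Epi}f(\overline x)(u)=\nabla f(\overline x)(u)-K.$$

## 4 Primal conditions for $\ell$-minimality

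The necessary conditions come from the following descent property.

**Lemma 4.1** *Let $H:X\rightrightarrows Y$ and $v\in-\operatorname{int}K$. Whenever $p_{\operatorname{Epi}H}(t,w,v)$ is small enough,*
$$\operatorname{Epi}H(\overline x)+\tfrac t2v\subset\operatorname{Epi}H(\overline x+tw).$$

*Proof* Choose $\varepsilon>0$ with $B(-v/2,\varepsilon)\subset K$. If the quotient is below $\varepsilon$, then (2.1) places the left-hand side in $\operatorname{Epi}H(\overline x+tw)+tB(-v/2,\varepsilon)$, which lies in the right-hand side. □

**Proposition 4.2** *Let $K$ be solid and $E(\overline x)\ne Y$. Let $\overline x$ be a local minimum of either kind for $F$ on $M$.*

(i) *For all $u\in T_B(M,\overline x)$, one has $D^+E(\overline x)(u)\cap-\operatorname{int}K=\emptyset$.*

(ii) *Suppose $M=\{x\mid0\in G(x)+Q\}$, where $G:X\rightrightarrows Z$ and $Z$ is ordered by a solid closed convex pointed cone $Q$. Then, for all $u\in X$, neither of the sets*
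$$D^+E(\overline x)(u)\times D^-\operatorname{Epi}G(\overline x)(u),\qquad D^-E(\overline x)(u)\times D^+\operatorname{Epi}G(\overline x)(u)$$
*meets $(-\operatorname{int}K)\times(-\operatorname{int}Q)$.*

*Proof* We claim that no $x\in M$ near $\overline x$ and $k\in\operatorname{int}K$ satisfy
$$E(\overline x)-k\subset E(x).\tag{4.1}$$
Otherwise $F(\overline x)\subset F(x)+\operatorname{int}K$, and (2.3) gives $E(\overline x)-k\subset E(x)\subset E(\overline x)$. By iteration, $a-nk+K\subset E(\overline x)$ for a fixed $a\in F(\overline x)$ and all $n$. These sets cover $Y$, since for each $y$ one has $k+(y-a)/n\in K$ for large $n$. This contradicts $E(\overline x)\neq Y$.

If $v$ violates (i), take $t_n\downarrow0$ and $u_n\to u$ with $x_n=\overline x+t_nu_n\in M$. For large $n$, Lemma 4.1 gives (4.1) with $x=x_n$ and $k=-t_nv/2$.

If $(v,z)$ violates (ii), take $t_n\downarrow0$ and $u_n\to u$ along which the quotient of the $D^-$ factor tends to zero. The quotient of the $D^+$ factor does so too. Put $x_n=\overline x+t_nu_n$. Since $-t_nz/2\in Q\subset\operatorname{Epi}G(\overline x)$, Lemma 4.1 for $G$ gives $0\in\operatorname{Epi}G(x_n)$ for large $n$, that is, $x_n\in M$. The same lemma for $F$ again gives (4.1). □

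**Remark 4.3** The hypothesis $E(\overline x)\ne Y$ is the $K$-properness of [7]. It follows from the assumption of [5] that $F(\overline x)$ has a weakly minimal point $a$, since then $a-\operatorname{int}K$ misses $E(\overline x)$. Thus (ii) contains [5, Proposition 4.10]. Taking $G(x)=\{\psi(x)\}$ gives [5, Proposition 4.9] without penalization. Since $D^+F(\overline x)(u)\subset D^+E(\overline x)(u)$, item (i) contains [2, Proposition 4.1]. The iteration in the proof is the one familiar from Rådström's cancellation law; see [3].

The next result is [5, Proposition 4.3] without its assumption on weakly minimal points. The compactness step is the same as there.

**Proposition 4.4** *Let $X$ be finite dimensional, and suppose $0\notin D^-E(\overline x)(u)$ for all $u\in T_B(M,\overline x)\setminus\{0\}$. For every $y\in Y$ there is $\mu>0$ such that $\overline x$ is a local $\ell$-minimum on $M$ for $x\rightrightarrows F(x)-\mu\|x-\overline x\|y$. If $K$ is solid, it is also a local $\ell$-weak minimum on $M$ for this map.*

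*Proof* There is $c>0$ such that $e(E(\overline x),E(x))\ge c\|x-\overline x\|$ for all $x\in M$ near $\overline x$. Otherwise Remark 2.3 would give $p_E(t_n,u_n,0)\to0$ with $u_n\to u\in T_B(M,\overline x)\setminus\{0\}$.

Take $\mu>0$ with $\mu\|y\|<c$. For such $x$, the inclusion $F(\overline x)\subset F(x)-\mu\|x-\overline x\|y+K$ bounds this excess by $\mu\|y\|\|x-\overline x\|$, and so forces $x=\overline x$. At $x=\overline x$ the implications in Definition 2.1 are trivial. □

## 5 Subdifferentials and the Fermat rule

**Definition 5.1** ([5]) The Fréchet and Dini subdifferentials of $F$ at $\overline x$ are
$$\widehat\partial F(\overline x)=\Big\{T\in\mathcal L(X,Y)\ \Big|\ \lim_{x\to\overline x}\frac{e\big(E(x),E(\overline x)+T(x-\overline x)\big)}{\|x-\overline x\|}=0\Big\},$$
$$\partial_-F(\overline x)=\{T\in\mathcal L(X,Y)\mid T(u)\in D_-E(\overline x)(u),\ \forall u\in X\}.$$

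Their comparison [5, Proposition 5.5] is the classical comparison of Fréchet and Hadamard differentiability, applied to one scalar function.

**Proposition 5.2** *One has $\widehat\partial F(\overline x)\subset\partial_-F(\overline x)$, with equality if $X$ is finite dimensional.*

*Proof* Fix $T$ and put $r(h)=e(E(\overline x+h),E(\overline x)+T(h))$, so that $r(0)=0$. Then $T\in\widehat\partial F(\overline x)$ means $r(h)=o(\|h\|)$. By (2.2), each of $q_E(t,w,T(u))$ and $r(tw)/t$ is at most the other plus $\|T\|\|w-u\|$. So $T\in\partial_-F(\overline x)$ means that $r(tw)/t\to0$ as $t\downarrow0$ and $w\to u$, for every $u$. The first condition implies the second because $w$ stays bounded. In finite dimensions the converse follows from Remark 2.3 with $M=X$. □

We come to the main result.

**Theorem 5.3** (Fermat rule) *Let $F:X\rightrightarrows\mathbb R$ have nonempty values, and let $\overline x$ be a local $\ell$-weak minimum or a local $\ell$-minimum for $F$. Then*
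$$\operatorname{Epi}F(x)\subset\operatorname{Epi}F(\overline x)\tag{5.1}$$
*for all $x$ near $\overline x$ (for all $x\in X$ if the minimum is global), and*
$$0\in\widehat\partial F(\overline x)\subset\partial_-F(\overline x).$$

*Proof* Let $x$ lie in the neighborhood on which $\overline x$ is minimal. If some $y\in F(x)$ were outside $F(\overline x)+[0,+\infty)$, it would be smaller than every element of $F(\overline x)$. Then $F(\overline x)\subset F(x)+(0,+\infty)$, and minimality would give $y\in F(x)\subset F(\overline x)+[0,+\infty)$, a contradiction. This proves (5.1). Hence, for $T=0$, the excess in Definition 5.1 is zero near $\overline x$, and $0\in\widehat\partial F(\overline x)$. The inclusion between the subdifferentials is Proposition 5.2. □

**Remark 5.4**

(i) The relation $0\in\partial_-F(\overline x)$ does not need Proposition 5.2, since (5.1) makes $q_E(t,w,0)$ vanish. For a global minimum this relation therefore holds under either reading in Remark 3.2.

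(ii) The constant map $F(x)=(0,1)$ satisfies the hypotheses of [5, Proposition 5.6] at every point. Its value has no weakly minimal point, and the relation $F(\overline x)\not\subset F(x)+(0,+\infty)$, on which the proof in [5] relies, is false for every $x$. Theorem 5.3 covers this case.

**Example 5.5** Let $f:X\to Y$ be Fréchet differentiable at $\overline x$. By Example 3.3, $T\in\partial_-f(\overline x)$ exactly when the subspace $(\nabla f(\overline x)-T)(X)$ lies in $K$. As $K$ is pointed, this means $T=\nabla f(\overline x)$. Also $\nabla f(\overline x)\in\widehat\partial f(\overline x)$, because $d(\cdot,K)\le\|\cdot\|$. Both subdifferentials thus equal $\{\nabla f(\overline x)\}$, without the closedness assumption of [5, Proposition 5.4 (i)].

In particular, Theorem 5.3 does not extend to vector values. For $f(x)=(x,-x)$ and $K=\mathbb R^2_+$, every $x\in\mathbb R$ is a minimum of both kinds, while $\nabla f(x)\ne0$.

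Inclusion (5.1) also yields the Clarke-type rule [5, Proposition 5.10]. By definition, $0\in\partial^C_*F(\overline x)$ if, for all $u\in X$, $\varepsilon>0$ and $x_n\to\overline x$, there are positive $t_n\to0$ with
$$E(x_n+t_nu)\subset E(x_n)+t_nB(0,\varepsilon),\quad\forall n\geq 1.$$

**Corollary 5.6** *Let $\overline x$ be a global $\ell$-weak minimum for $F:X\rightrightarrows\mathbb R$, with $F(\overline x)$ bounded below. Suppose $e(E(\overline x),E(x))\to0$ as $x\to\overline x$, as happens when $F$ is Lipschitz around $\overline x$. Then $0\in\partial^C_*F(\overline x)$.*

*Proof* The numbers $\delta_n=e(E(\overline x),E(x_n))$ are finite, since $F(\overline x)$ is bounded below, and they tend to zero. Put $t_n=\delta_n/\varepsilon+1/n$. By (5.1) and (2.1),
$$E(x_n+t_nu)\subset E(\overline x)\subset E(x_n)+t_nB(0,\varepsilon).\qquad\square$$

We end with the sufficient condition in dual form, for any normed space $X$.

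**Proposition 5.7** *Let $K$ be solid and $y^*\in K^+\setminus\{0\}$. Suppose that $y^*(F(\overline x))$ is bounded below and $0\in\widehat\partial(y^*\circ F)(\overline x)$. Then, for all $\theta>0$ and $k\in\operatorname{int}K$, the point $\overline x$ is a local minimum of both kinds for $x\rightrightarrows F(x)+\theta\|x-\overline x\|k$.*

*Proof* Put $m(x)=\inf y^*(F(x))$. For $y^*\circ F$ and $T=0$, the excess in Definition 5.1 equals $\max\{m(\overline x)-m(x),0\}$. Since $y^*(k)>0$, for $x\ne\overline x$ near $\overline x$ we get
$$m(\overline x)<m(x)+\theta\|x-\overline x\|\,y^*(k).$$
This excludes $F(\overline x)\subset F(x)+\theta\|x-\overline x\|k+K$, so Definition 2.1 holds locally. □

**Remark 5.8** Proposition 5.7 contains what is proved in [5, Proposition 5.8]. The word "local" is missing from that statement and is needed, as $F(x)=\{-x^2\}$ at $\overline x=0$ shows. We do not reprove the constrained variant [5, Proposition 5.9]. As printed, with $D^-$, it fails for $F(x)=\{-x\}$, $M=[0,1]$ and $\overline x=0$.

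## 6 Concluding remarks

For values in the real line, $\ell$-weak minimality already implies the exact inclusion (5.1), so the Fermat rule needs no hypothesis on the values beyond nonemptiness. For vector values the order is no longer total and the rule fails. The primal conditions remain valid under the hypotheses of Sect. 4, where the existence of weakly minimal points is again unnecessary.
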